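# Optimal Locating Functions and Exact Minimax Constants for Smooth Conditional Distributions Given a Gaussian Curve with Polynomial Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract:** The functional local linear estimator of a conditional distribution function fits one slope, along a locating function chosen by the user. We ask whether some choice improves on the kernel estimator for an infinite-dimensional covariate, and which choice is best. The covariates are short-range dependent, centred Gaussian elements of a Hilbert space, with eigenvalues $\lambda_k\sim ck^{-p}$.

First, under a bound on the second derivative in the covariate, we find the exact asymptotic minimax risk at almost every sample path and at every Cameron–Martin point. It is attained with a data-driven quadratic locating function and a Gaussian window displaced from the target. Responses may be missing at random, with an unknown Lipschitz response probability that is positive at the target. Second, at almost every sample path, linear smoothers with bounded total absolute weight can do no better than the square root of this rate. Third, for known covariance and constant response probability, we find the exact constant at Cameron–Martin points for every integer smoothness $s\ge2$. For independent data, the same constant governs the uniform loss over a Cameron–Martin ball.

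**Keywords:** functional data; locating function; local linear estimation; missing data; exact minimax constant; perfect spline

**MSC:** 62G08; 62G20; 62C20; 62R10; 41A15

## 1. Introduction

Nonparametric inference with a curve as covariate is limited by the small probability of neighbourhoods in function spaces [1]. For Hölder smoothness of order at most one, the consequences are well understood. Lower bounds and optimal rates are given in [2–5], and for processes such as Brownian motion these rates are powers of $\log n$.

In finite dimension, further smoothness is exploited by local linear fitting [6]. One functional version of this method fits an infinite or growing number of coefficients [7–10]. These works, which are the closest to ours in their smoothness assumptions, give convergence rates but no minimax constants.

A second version, due to Barrientos-Marin, Ferraty and Vieu [11], fits a single slope along a real-valued *locating function* $\alpha(z,x)$. It was extended to conditional distributions in [12]. Litimein, Alshahrani, Bouzebda, Laksaci and Mechab [13] study it for functional time series with responses missing at random. They bound its uniform error through Kolmogorov entropy, with the Cameron–Martin ball of the Ornstein–Uhlenbeck process as one of their examples.

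The method is motivated in [13] by bias reduction, but the bias bound obtained there has the order of the kernel method, and the locating function is left to the user. This suggests our question. *Can one slope remove the first-order bias in infinitely many directions at once, and what does the best locating function achieve?*

We answer it for Gaussian covariates with $\lambda_k\sim ck^{-p}$. Put

$$
\kappa=\frac{\pi/p}{\sin(\pi/p)},\qquad h_n^2=c\,\kappa^p\Big(\frac{p-1}{2\log n}\Big)^{p-1}.
$$

Suppose that the second derivative in the covariate is bounded by $M$. Under short-range dependence and a positive Lipschitz response probability, the minimax risk at almost every sample path is asymptotic to

$$
\frac M4\Big(1+\frac{2^{1/p}}p\Big)^p h_n^2,
$$

and a one-slope estimator attains it. A well-conditioned local linear fit has risk at least of order $h_n$ at the same points. At Cameron–Martin points, with known covariance and constant response probability, we obtain the constant for every integer smoothness $s\ge2$.

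We know of no earlier exact constant beyond Lipschitz smoothness for a functional covariate. For a real covariate, exact sup-norm constants reduce to an optimal recovery problem [14,15], whose classical explicit solutions concern smoothness at most one and smoothness two [16].

Several ideas are borrowed. The link between two-point lower bounds and linear estimators goes back to [17]. Exponential tilting is standard for shifted small balls; see [18]. Our sampling lemma adapts the importance sampling argument of [19]. The comparison of two Taylor expansions at an intermediate point comes from $C^{1,1}$ extension theory [20,21], and the extremal profile is the perfect B-spline [22]. For even orders, our Lemma 3 also follows from a positivity theorem for trace functions [23]; we prove it directly for all orders.

Section 2 defines the estimators. Sections 3 and 4 state the results, Section 5 discusses them, and Section 6 records their limits. Section 7 contains the proofs.

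## 2. Model and Estimators

### 2.1. The Model

Let $(X_i)$ be a stationary sequence in a separable Hilbert space $\mathbb H$. Each $X_i$ has the centred Gaussian law $\mu$, whose covariance $\Lambda$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. We write $z_k$ for coordinates in the eigenbasis and $\|z\|_\Lambda^2=\sum_kz_k^2/\lambda_k$ for the squared Cameron–Martin norm.

We observe $(X_i,B_i,B_iY_i)$ for $i\le n$, where $B_i\in\{0,1\}$ indicates a recorded response. Fix $y\in\mathbb R$ and write $f(z)=CDF(y\mid z)$. Let $\mathcal G_{i-1}$ be generated by $X_i$ and the earlier triples $(X_j,Y_j,B_j)$. We assume that

$$
\mathbb E[B_i\mid\mathcal G_{i-1}]=P(X_i),\qquad
\mathbb E[B_i\mathbb 1_{\{Y_i\le y\}}\mid\mathcal G_{i-1}]=P(X_i)f(X_i).\tag{1}
$$

For an integer $s\ge2$ and $M>0$, let $\mathcal H_s(M)$ consist of the $C^s$ functions $f:\mathbb H\to[0,1]$ such that

$$
|f^{(s)}(z)[e,\dots,e]|\le M\qquad\text{for all }z\text{ and all unit vectors }e.
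$$

By the Landau–Kolmogorov inequality on lines, the lower-order directional derivatives are then bounded in terms of $s$ and $M$. The minimax risk at $x$ is

$$
\mathcal R_{n,s}(x)=\inf_{\widetilde F}\ \sup\ \mathbb E|\widetilde F-f(x)|.
$$

An unlabelled supremum always runs over the joint laws satisfying (1) with $f\in\mathcal H_s(M)$. The function $P$ and the law of the sequence $(X_i)$ are held fixed, and the estimators in the infimum may use both.

Given a scale $\theta>0$, a centre $x^\star\in\mathbb H$ and a locating function $\alpha$, let $(\widehat\beta_1,\widehat\beta_2)$ minimize

$$
\sum_{i=1}^nB_i\big(\mathbb 1_{\{Y_i\le y\}}-\beta_1-\beta_2\alpha(X_i,x)\big)^2L(X_i),
\qquad L(z)\propto e^{-\theta\|z-x^\star\|^2/2},\tag{2}
$$

with $\int L\,d\mu=1$. The estimator is $\widehat\beta_1$ clipped to $[0,1]$, or $1/2$ if it is undefined.

This is the criterion of [13] with an unsmoothed indicator and a Gaussian window whose centre may differ from $x$. We drop the conditions of [13] that $\alpha$ be Lipschitz and comparable to the distance. The customary normalization $\alpha(x,x)=0$ concerns a $\mu$-null set and does not affect (2), so we ignore it.

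Throughout, $n$ is large, $\ell=(\log n)^{3/4}$, and $\Pi$ is the projection on the first $K$ eigenvectors.

### 2.2. The Locating Function for Smoothness Two

For given $\theta$ and $K$, set

$$
m=-(I+2\theta\Lambda)^{-1}x,\qquad x^\star=x-m,\qquad
\alpha(z,x)=\frac12\sum_{k\le K}\big(\theta+\lambda_k^{-1}\big)\big\{(z_k-x_k)^2+m_k^2\big\}.\tag{3}
$$

Thus $\alpha$ is a squared Mahalanobis distance with an offset, and the window is moved away from the mean of $\mu$. Define also

$$
D_x(\theta)=\frac12\sum_k\Big\{\log(1+\theta\lambda_k)-\frac{\theta\lambda_k}{1+\theta\lambda_k}+\frac{4\theta^2\lambda_kx_k^2}{(1+2\theta\lambda_k)^2}\Big\}.\tag{4}
$$

This function increases continuously from $0$ to $\infty$.

The estimator $\widehat{CDF}(y\mid x)$ uses (2)–(4) with $\Lambda$ replaced by $\widehat\Lambda=n^{-1}\sum_iX_i\otimes X_i$. Its scale $\widehat\theta$ is the largest integer with $\widehat D_x(\theta)\le\log n-3\ell$. Its dimension $\widehat K$ maximizes $\widehat\lambda_K-\widehat\lambda_{K+1}$ over $(\log n)^3\le K\le2(\log n)^3$. It needs no knowledge of $\Lambda$, $P$ or $M$.

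### 2.3. The Locating Function for Higher Smoothness

Let $U_s$ be the Chebyshev polynomial of the second kind, with zeros $t_j=\cos(j\pi/(s+1))$, $1\le j\le s$. Let $\Delta_s(t)$ be $t_+^{s-1}/(s-1)!$ minus its interpolating polynomial of degree less than $s$ at these zeros. For even $g\in C^s[-1,1]$, integration by parts gives

$$
T_sg:=g(0)-(-1)^s\int_{-1}^1\Delta_s(t)g^{(s)}(t)\,dt=\sum_{j<s}d_j\,g^{(j)}(1),\tag{5}
$$

with constants $d_j$ depending only on $s$.

Here $\Lambda$ is known. Fix a ball $\mathcal C=\{x:\|x\|_\Lambda\le r_0\}$. Take $K=\lceil(\log n)^{s+1}\rceil$, and let $\theta$ solve $D_0(\theta)=\log n-3\ell$. Choose a $1/n$-net of $\Pi\mathcal C$, contained in $\Pi\mathcal C$ and of minimal size. For $x\in\mathcal C$, let $\bar x$ be a net point nearest to $\Pi x$, and put

$$
x^\star_k=\Big(1+\frac1{\theta\lambda_k}\Big)\bar x_k,\qquad
\chi(z)=\sum_{k\le K}\big(\theta+\lambda_k^{-1}\big)(z_k-\bar x_k)^2,
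$$

$$
w=\sum_{j<s}d_j\,\partial_t^j\Big[t^{-K}e^{(1-t^{-2})\chi/2}\Big]_{t=1},\qquad
\alpha(\cdot,x)=1+V-w.\tag{6}
$$

The function $w$ is a polynomial in $\chi$ of degree less than $s$, and $V$ is its variance when $\chi$ has the $\chi^2_K$ law.

The estimator $\widehat{CDF}_s(y\mid x)$ is obtained from (2) by keeping only the observations whose covariate lies in

$$
\mathcal T=\{z:\ L(z)\le ne^{-\ell},\ |\alpha(z,x)|\le e^{\ell/10}\}.
$$

## 3. Exact Pointwise Risk

We use the following assumptions.

**(H1)** $\lambda_k\sim ck^{-p}$ for some $c>0$ and $p>1$.

**(H2)** For some $C_0$, all $n$ and all $\varphi\in L^2(\mu)$,
$$
\operatorname{Var}\sum_{i\le n}\varphi(X_i)\le C_0n\int\varphi^2d\mu.
$$

**(H3)** $P$ is Lipschitz on $\mathbb H$, and $P(x)>0$.

**(H4)** $J^{-1}\sum_{k\le J}x_k^2/\lambda_k\to\rho\in[0,\infty)$ as $J\to\infty$.

Brownian motion and the Ornstein–Uhlenbeck process in $L^2[0,1]$ satisfy (H1) with $p=2$. Condition (H2) holds when the maximal correlations of $X_0$ and $X_j$ are summable. For Gaussian sequences, these equal the maximal linear correlations [24]. Hence (H2) covers a Gaussian autoregression whose operator commutes with $\Lambda$ and has norm less than one.

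Condition (H4) holds with $\rho=1$ for $\mu$-almost every $x$, by the strong law of large numbers. It holds with $\rho=0$ on the Cameron–Martin space.

**Theorem 1.** *Under (H1)–(H4), with $s=2$,*

$$
\mathcal R_{n,2}(x)\ \sim\ \sup\mathbb E\big|\widehat{CDF}(y\mid x)-f(x)\big|\ \sim\ \frac M4\Big(1+\frac{2^{1/p}\rho}{p}\Big)^ph_n^2.
$$

The next result shows that large signed weights are necessary when $\rho>0$.

**Theorem 2.** *Assume (H1) and (H4) with $\rho>0$, and let $s\ge2$. Let $\widetilde F=\sum_i\omega_iB_i\mathbb 1_{\{Y_i\le y\}}$, where the weights depend only on $(X_j,B_j)_{j\le n}$. Suppose that, for a constant $W$, the event*

$$
\sum_i\omega_iB_i=1,\qquad\sum_i|\omega_i|B_i\le W\tag{7}
$$

*has probability bounded away from zero, uniformly over the models and over large $n$. Then*

$$
\liminf_{n\to\infty}h_n^{-1}\sup\mathbb E|\widetilde F-f(x)|>0.
$$

*The same holds after clipping $\widetilde F$ to $[0,1]$.*

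Both theorems are proved in Section 7.

## 4. Higher Smoothness and Uniform Loss

Define

$$
A_s=\frac1{s!}\Big(1+2\sum_{j=1}^{\lfloor s/2\rfloor}(-1)^j\cos^s\frac{j\pi}{s+1}\Big).
$$

For example, $A_2=1/4$, $A_3=(2-\sqrt2)/12$ and $A_4=(8-3\sqrt5)/192$.

**Theorem 3.** *Assume (H1) and (H2). Let $P$ be a positive constant and let $s\ge2$ be an integer. For every $x\in\mathcal C$,*

$$
\mathcal R_{n,s}(x)\ \sim\ \sup\mathbb E\big|\widehat{CDF}_s(y\mid x)-f(x)\big|\ \sim\ A_sMh_n^s.
$$

*If the triples $(X_i,Y_i,B_i)$ are also required to be independent, then*

$$
\inf_{\widetilde F}\ \sup\ \mathbb E\sup_{x\in\mathcal C}|\widetilde F(x)-f(x)|\ \sim\ A_sMh_n^s,
$$

*and $\widehat{CDF}_s$ attains this value asymptotically.*

The proof is also in Section 7.

## 5. Discussion and Comments

- *The Ornstein–Uhlenbeck process.* For the covariance $e^{-a|t-u|}$ on $[0,1]$, we have $c=2a/\pi^2$ and $h_n^2=a/(4\log n)$. At almost every sample path, Theorem 1 gives
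$$
\mathcal R_{n,2}(x)\sim\frac{(3+2\sqrt2)\,aM}{32\log n}.
$$
At Cameron–Martin points, the value is $aM/(16\log n)$.

- *Why a well-conditioned fit gains nothing.* Consider a local linear fit with any nonnegative kernel and any locating function, both chosen without using the responses. Let $\bar\alpha$ and $v_\alpha$ be the weighted empirical mean and variance of the $\alpha(X_i,x)$. The Cauchy–Schwarz inequality gives
$$
\sum_i|\omega_i|B_i\le(1+\bar\alpha^2/v_\alpha)^{1/2}.
$$
A positive definite limiting design matrix, as postulated in [13], keeps this ratio bounded, and Theorem 2 then applies. For (3), the ratio has order $(\log n)^3$.

- *The role of Kolmogorov entropy.* In Theorem 3, the pointwise and uniform minimax risks agree even in the constant. The entropy of $\mathcal C$ enters only through a union bound for a negligible stochastic term. Thus the gap between pointwise and uniform rates discussed in [13] does not appear in this minimax risk.

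## 6. Concluding Remarks

Under (H1)–(H4), one well-chosen slope is enough for exact minimax estimation at smoothness two. The results are asymptotic. Our tuning is chosen for the proofs, and we make no claim about moderate samples. We have not determined the constant for $s\ge3$ at points with $\rho>0$. Non-Gaussian covariates, merely ergodic dependence and conditional quantiles are also outside our results.

## 7. Proofs

Write
$$
q_k=\frac{\theta\lambda_k}{1+\theta\lambda_k},\qquad \sigma_k^2=(\theta+\lambda_k^{-1})^{-1},\qquad v=\sum_k\sigma_k^2.
$$
The measure $Q=L\mu$ is the law of $Z=\nu+\xi$, where $\nu_k=q_kx^\star_k$ and the $\xi_k$ are independent $N(0,\sigma_k^2)$ variables. Its relative entropy is

$$
D=\mathbb E_Q\log L=D_0(\theta)+\tfrac12\|\nu\|_\Lambda^2.
$$

For (3), we have $\nu=x+m$ and $D=D_x(\theta)$. In Section 2.3, we have $\nu=\bar x$.

Abbreviate $\alpha(\cdot,x)$ to $\alpha$. The estimator depends on five empirical moments,

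$$
\widehat a_j=\frac1n\sum_iB_i(L\alpha^j)(X_i)\quad(0\le j\le2),\qquad
\widehat b_j=\frac1n\sum_iB_i\mathbb 1_{\{Y_i\le y\}}(L\alpha^j)(X_i)\quad(j=0,1).
$$

Their means are $a_j=\mathbb E_Q[P\alpha^j]$ and $b_j=\mathbb E_Q[Pf\alpha^j]$, and $\widehat\beta_1$ is the empirical version of

$$
\beta^\circ=\frac{a_2b_0-a_1b_1}{a_0a_2-a_1^2}.\tag{8}
$$

A quantity is *polylogarithmic* if it is $O((\log n)^A)$ for some $A$. It is *negligible* if it is $O((\log n)^{-A})$ for every $A$. If $\mathbb E_Q\alpha^2$ is polylogarithmic and $a_0a_2-a_1^2\ge1$, negligible changes in the five moments cause a negligible change in (8).

Standard Gaussian inequalities are taken from [25].

### 7.1. Proof of the Main Theorems

**Proof of Theorem 1.** The lower bound rests on three lemmas.

**Lemma 1.** *Assume (H1) and (H4). Let $N=(c\theta)^{1/p}$ and $\Gamma=1+2^{1/p}\rho/p$. With $m$ as in (3), as $\theta\to\infty$,*

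$$
D_x(\theta)\sim\tfrac12(p-1)\kappa\Gamma N,\qquad v+2\|m\|^2\sim\kappa\Gamma N/\theta.
$$

*In particular, if $D_x(\theta)\sim\log n$, then $\theta\asymp(\log n)^p$ and $v+2\|m\|^2\sim\Gamma^ph_n^2$.*

**Lemma 2.** *We have $\int_{-1}^1|\Delta_s|=A_s>0$. The function*

$$
\phi_s(u)=\int_{-1}^1\frac{(t-u)_+^{s-1}}{(s-1)!}\operatorname{sgn}U_s(t)\,dt
$$

*is even and vanishes outside $[-1,1]$. Moreover, $\phi_s(0)=A_s$, and $\phi_s^{(s-1)}$ is $1$-Lipschitz. For $|u|\le1/2$, we have $\phi_2(u)=1/4-u^2/2$.*

**Lemma 3.** *Let $\phi\in C^\infty(\mathbb R)$ be even and let $s\ge2$. Then $z\mapsto\phi(\|z\|)$ is $C^\infty$ on $\mathbb H$, and its $s$th derivative in every unit direction is bounded in absolute value by $\|\phi^{(s)}\|_\infty$.*

We first give a lower bound for any $s\ge2$. Suppose that $r\to0$ and that
$$
\mu\{\|z-x^\star\|\le r\}\le e^{-\ell}/n.
$$
By mollifying and rescaling, $\phi_s$ is a uniform limit of smooth even functions $\phi$ supported in $[-1,1]$ with $|\phi^{(s)}|\le1$. By Lemma 3, the functions

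$$
f_\pm(z)=\tfrac12\pm Mr^s\phi(\|z-x^\star\|/r)
$$

belong to $\mathcal H_s(M)$ for large $n$.

Given the covariates, generate all the $B_i$ and $Y_i$ independently. Let $B_i=1$ with probability $P(X_i)$. Let $Y_i$ be uniform on $(y-1,y)$ with probability $f_\pm(X_i)$, and uniform on $(y,y+1)$ otherwise. The two samples can be coupled to agree unless some $X_i$ enters the ball, which has probability at most $e^{-\ell}$. Letting $\phi\to\phi_s$ gives

$$
\mathcal R_{n,s}(x)\ge(1-e^{-\ell})\,Mr^s\phi_s(\|x-x^\star\|/r).\tag{9}
$$

Now use the centre in (3) with $D_x(\theta)=\log n+\ell$, and take

$$
r^2=\mathbb E_Q\|Z-x^\star\|^2=v+4\|m\|^2.
$$

The function $\log L$ is a decreasing affine function of $\|z-x^\star\|^2$, and its $Q$-mean is $D$. Hence $L\ge e^D$ on the ball, so the ball has $\mu$-measure at most $e^{-D}=e^{-\ell}/n$.

Since $\|x-x^\star\|=\|m\|\le r/2$, inequality (9) and Lemmas 1 and 2 give

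$$
\mathcal R_{n,2}(x)\ge(1-e^{-\ell})M\Big(\frac{r^2}4-\frac{\|m\|^2}2\Big)
=(1-e^{-\ell})\frac M4\big(v+2\|m\|^2\big)\sim\frac M4\Gamma^ph_n^2.
$$

For the upper bound, let $\mathcal I_n$ be the set of integer pairs $(\theta,K)$ such that

$$
D_x(\theta)\le\log n-2\ell,\qquad D_x(\theta+1)\ge\log n-4\ell,\qquad(\log n)^3\le K\le2(\log n)^3.
$$

By Lemma 1, this set has polylogarithmic size, and $D_x(\theta)\sim\log n$ uniformly on it. We need three more lemmas.

**Lemma 4.** *Assume (1) and (H2). Let $L$ and $\alpha$ be deterministic, with $D\le\log n-2\ell$ and $\mathbb E_Q\alpha^4\le(\log n)^A$. There is a negligible sequence $\varepsilon_n$, depending only on $A$ and $C_0$, such that the five empirical moments are within $\varepsilon_n$ of the $a_j$ and $b_j$, except with probability at most $\varepsilon_n$.*

*The same holds if the sums are restricted to $X_i\in\mathcal T$. For restricted sums and independent triples, the exceptional probability is at most $10\exp(-e^{2\ell/5}/4)$.*

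**Lemma 5.** *Assume (H1), (H3) and (H4), and use (3) with the true covariance. Uniformly over $\mathcal I_n$ and $f\in\mathcal H_2(M)$, the moment $\mathbb E_Q\alpha^4$ is polylogarithmic, $a_0a_2-a_1^2\to\infty$, and*

$$
|\beta^\circ-f(x)|\le\frac M4\big(v+2\|m\|^2\big)+o(h_n^2).
$$

**Lemma 6.** *Assume (H1), (H2) and (H4). With probability $1-O(n^{-1/2})$, the following holds. The pair $(\widehat\theta,\widehat K)$ belongs to $\mathcal I_n$. For this pair, replacing $\Lambda$ by $\widehat\Lambda$ in (3) multiplies each $e^{-\theta\|X_i-x^\star\|^2/2}$ by $1+O(n^{-1/5})$ and changes each $\alpha(X_i,x)$ by $O(n^{-1/5})$, uniformly in $i\le n$.*

Apply Lemma 4 with a union bound over $\mathcal I_n$. The normalization of $L$ cancels in (8), and the replacement in Lemma 6 changes each empirical moment by $O(n^{-1/5}(\widehat a_0+\widehat a_2))$. Hence, outside an event of negligible probability, the data-driven intercept is within a negligible distance of the $\beta^\circ$ associated with some pair in $\mathcal I_n$.

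The clipped estimator always has error at most one. Lemmas 5 and 1 therefore bound its risk by $(M/4)\Gamma^ph_n^2(1+o(1))$. $\square$

**Proof of Theorem 2.** Let $J=\lceil b\log n\rceil$, with a constant $b$ to be chosen. Let $x'$ be the projection of $x$ on the coordinates $J<k\le2J$, and put $e=x'/\|x'\|$. By (H1) and (H4), for large $n$,

$$
1\ge\|x'\|^2\ge c_1J\lambda_J,\qquad c_1=2^{-p-1}\rho.
$$

Since $\operatorname{Var}\langle X_i,e\rangle\le\lambda_J$, with probability at least $1-2/n$ we have

$$
\max_{i\le n}|\langle X_i,e\rangle|\le2\sqrt{\lambda_J\log n}\le1.\tag{10}
$$

Fix a smooth compactly supported function $\psi$ with $\psi(t)=t$ on $[-1,1]$. For a small fixed $\varepsilon>0$, the function $f=\frac12+\varepsilon\psi(\langle\cdot,e\rangle)$ belongs to $\mathcal H_s(M)$ and takes values in $[1/4,3/4]$. Generate the data from $f$ as in the preceding proof. On (7) and (10),

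$$
f(x)-\mathbb E\big[\widetilde F\mid(X_j,B_j)_{j\le n}\big]\ge\varepsilon\sqrt{\lambda_J\log n}\,\big(\sqrt{c_1b}-2W\big).
$$

Choose $b$ so that the last factor is at least one. Since $\sqrt{\lambda_J\log n}\asymp h_n$, Jensen's inequality proves the first claim.

On (7), the unclipped error is at most $W+1$. When clipping is active, the clipped error is at least $1/4$. Thus clipping reduces the error on (7) by a factor of at most $4(W+1)$. $\square$

**Proof of Theorem 3.** Apply the construction following (9) at the origin. It gives a radius $r\sim h_n$ with $\mu\{\|z\|\le r\}\le e^{-\ell}/n$. By Anderson's inequality, the same bound holds for the ball centred at $x$. Inequality (9) with $x^\star=x$ now gives

$$
\mathcal R_{n,s}(x)\ge(1+o(1))A_sMh_n^s.
$$

The two models used in (9) have independent triples when the covariates are independent. The lower bound for the uniform loss follows as well.

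For the upper bound, use the construction of Section 2.3 and define

$$
g(t)=\mathbb Ef\big(\bar x+t\Pi\xi+(I-\Pi)\xi\big).
$$

This function is even, and $|g^{(s)}|\le M\,\mathbb E\|\xi\|^s$. The bracket in (6) is the density of the law of $t\Pi\xi$ with respect to that of $\Pi\xi$. Differentiating at $t=1$ gives

$$
\mathbb E_Q[wf]=T_sg,\qquad\mathbb E_Qw=T_s1=1,\qquad\mathbb E_Q[w\chi]=K\,T_s(t^2).
$$

By (5) and Lemma 2, $|T_s(t^2)|\le1/2$. Hence $|\operatorname{Cov}_Q(w,\chi)|\ge K/2$. Since $\operatorname{Var}_Q\chi=2K$, this gives $V\ge K/8$.

We also have $\mathbb E_Q\alpha=\operatorname{Var}_Q\alpha=V$. As $P$ is constant, it follows that $a_0a_2-a_1^2=P^2V\to\infty$ and

$$
\beta^\circ=\mathbb E_Qf-\operatorname{Cov}_Q(f,\alpha)=\mathbb E_Q[wf]=T_sg.
$$

Using (5) and Lemma 2 again, we obtain
$$
|\beta^\circ-g(0)|\le A_sM\,\mathbb E\|\xi\|^s.
$$
The ratio $\|\xi\|^2/v$ has mean one, variance at most $2/(\theta v)\to0$, and bounded moments of every fixed order. Thus $\mathbb E\|\xi\|^s\sim v^{s/2}\sim h_n^s$, by Lemma 1 at the origin.

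Since $f$ is Lipschitz and $\|x-\bar x\|\le r_0\sqrt{\lambda_K}+1/n$,

$$
|g(0)-f(x)|=O(K^{(1-p)/2})=O(h_n^{s+1}).
$$

Therefore $|\beta^\circ-f(x)|\le(1+o(1))A_sMh_n^s$, uniformly in $x\in\mathcal C$ and in $f$.

Lemma 4 applies. Indeed, $D\le\log n-3\ell+r_0^2/2$, and $\mathbb E_Q\alpha^4$ is polylogarithmic because $w$ is a fixed polynomial in $(\chi,K)$. This proves the pointwise upper bound.

Finally, the estimator depends on $x$ only through $\bar x$, which takes at most $(Cn)^K$ values for a constant $C$. Since $K\log n=o(e^{2\ell/5})$, the last assertion of Lemma 4 and a union bound give the uniform upper bound. $\square$

### 7.2. Proof of the Technical Lemmas

**Proof of Lemma 1.** Let $\varphi$ be continuous with $|\varphi(\tau)|\le C\min(1,\tau)$. Let $u_k\ge0$ have Cesàro limit $\bar u<\infty$. Then

$$
N^{-1}\sum_ku_k\varphi(\theta\lambda_k)\longrightarrow\bar u\int_0^\infty\varphi(t^{-p})\,dt.
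$$

To see this, note that $\theta\lambda_k\sim(k/N)^{-p}$ uniformly for $\varepsilon N\le k\le N/\varepsilon$. On that range, the measures $N^{-1}\sum u_k\delta_{k/N}$ converge weakly to $\bar u\,dt$. Smaller indices contribute $O(\varepsilon)$. Larger indices contribute $O(\varepsilon^{p-1})$, by summation over dyadic blocks. For $u_k=1$ and $\varphi(\tau)=\log(1+\tau)$, the same limit follows by dominated convergence.

With $\tau=t^{-p}$, we have $\int_0^\infty a\tau/(1+a\tau)\,dt=\kappa a^{1/p}$. Integrating and differentiating in $a$ gives

$$
\int_0^\infty\log(1+\tau)\,dt=p\kappa,\qquad
\int_0^\infty\frac{2\tau\,dt}{(1+2\tau)^2}=\frac{2^{1/p}\kappa}p,\qquad
\int_0^\infty\frac{4\tau^2\,dt}{(1+2\tau)^2}=\frac{2^{1/p}\kappa(p-1)}p.
$$

Apply these formulas with $u_k=1$ and $u_k=x_k^2/\lambda_k$ to (4) and to

$$
\theta\big(v+2\|m\|^2\big)=\sum_k\Big\{q_k+\frac{2\theta\lambda_k}{(1+2\theta\lambda_k)^2}\,\frac{x_k^2}{\lambda_k}\Big\}.
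$$

The last assertion of the lemma follows from $\theta=N^p/c$. $\square$

**Proof of Lemma 2.** We use two classical facts [26]. First, $\operatorname{sgn}U_s$ is orthogonal on $[-1,1]$ to all polynomials of degree less than $s$. Second, the divided differences of order $s$ of $t_+^{s-1}$ are nonnegative, being positive multiples of values of B-splines.

Newton's remainder formula and the second fact give $\Delta_sU_s\ge0$. The first fact then gives

$$
\int_{-1}^1|\Delta_s|=\int_{-1}^1\Delta_s\operatorname{sgn}U_s=\int_0^1\frac{t^{s-1}}{(s-1)!}\operatorname{sgn}U_s(t)\,dt=\phi_s(0).
$$

Integrating between consecutive zeros shows that this number is $A_s$. It is positive because $\Delta_s\not\equiv0$.

The function $\phi_s$ vanishes for $u\ge1$, and by orthogonality it vanishes for $u\le-1$. Almost everywhere on $(-1,1)$, its $s$th derivative is $(-1)^s\operatorname{sgn}U_s$, which has the parity of $s$. Thus $\phi_s(u)-\phi_s(-u)$ is a compactly supported polynomial, and so is zero. Finally, $\phi_2''=-1$ on $(-1/2,1/2)$. $\square$

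**Proof of Lemma 3.** A smooth even function is a smooth function of the square of its argument [27]. This gives the smoothness.

Along a line with unit speed, our function has the form $F(t)=\phi(r(t))$, where $r(t)=\sqrt{t^2+b^2}$. The case $b=0$ is immediate, so assume $b>0$.

The Taylor polynomial of $\phi$ at $0$ of degree $s-1$ is even. Evaluated at $r(t)$, it is a polynomial in $t$ of degree less than $s$. Differentiating the integral remainder therefore gives

$$
F^{(s)}(t)=\Big(\frac tr\Big)^s\phi^{(s)}(r)+\int_0^r\phi^{(s)}(u)k_s(u)\,du,
\qquad k_s(u)=\frac{\partial_t^s(r(t)-u)^{s-1}}{(s-1)!}.\tag{11}
$$

We first compute $k_s$. Fix $t$ and $0\le u<r=r(t)$, and put $\Psi(\epsilon)=r(t+\epsilon)-u$. For large $\zeta$, let $\epsilon$ be the small solution of $\zeta\epsilon=\Psi(\epsilon)$. Writing square brackets for coefficients, Lagrange inversion [28] gives

$$
(s-1)\,[\zeta^{-(s-1)}]\,\epsilon^{-1}=-[\epsilon^s]\Psi(\epsilon)^{s-1}=-k_s(u)/s.
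$$

Squaring the equation $r(t+\epsilon)=u+\zeta\epsilon$ and solving for $\epsilon^{-1}$, we find

$$
\epsilon^{-1}=\frac{u\zeta-t+r\sqrt{(\zeta-\zeta_0)^2-R^2}}{r^2-u^2},\qquad
\zeta_0=\frac{tu}{r^2},\quad R^2=\frac{b^2(r^2-u^2)}{r^4}.
$$

Let $\varsigma_u$ be the semicircle law with centre $\zeta_0$ and radius $R$. Its Stieltjes transform is

$$
\int\frac{\varsigma_u(d\beta)}{\zeta-\beta}=\frac2{R^2}\Big(\zeta-\zeta_0-\sqrt{(\zeta-\zeta_0)^2-R^2}\Big).
$$

Thus $\epsilon^{-1}$ is an affine function of $\zeta$ minus $b^2/(2r^3)$ times this transform. Comparing coefficients gives

$$
k_s(u)=s(s-1)\frac{b^2}{2r^3}\int\beta^{s-2}\,\varsigma_u(d\beta).
$$

Let $\vartheta$ be the image of the measure $\frac{b^2}{2r^3}\int_0^r\varsigma_u\,du$ under $\beta\mapsto|\beta|$. It has compact support and does not depend on $s$. With $\gamma=|t|/r$, formula (11) yields

$$
|F^{(s)}(t)|\le\|\phi^{(s)}\|_\infty\Big(\gamma^s+s(s-1)\int\beta^{s-2}\,\vartheta(d\beta)\Big).\tag{12}
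$$

For even $s$, apply (11) to $\phi(u)=u^s/s!$. Then $F^{(s)}=1$, so the bracket in (12) equals one. Consequently, $\vartheta$ has the same even moments as the measure on $[0,1]$ with density $(1-\beta)-(\gamma-\beta)_+$.

Compactly supported measures on $[0,\infty)$ are determined by their even moments, so the two measures coincide. The bracket in (12) therefore equals one for odd $s$ too. $\square$

**Proof of Lemma 4.** Under $Q$, the variables $G_k=\xi_k/\sigma_k$ are independent standard normals, and

$$
\log L-D=\sum_k\Big\{-\frac{q_k}2(G_k^2-1)+\frac{\nu_k\sigma_k}{\lambda_k}G_k\Big\}.
$$

Since $\log(1+\theta\lambda_k)-q_k\ge q_k^2/2$, Gaussian integration gives, for $t\ge0$,

$$
\log\mathbb E_Qe^{t(\log L-D)}\le t^2\Big(\frac14\sum_kq_k^2+\frac12\|\nu\|_\Lambda^2\Big)\le t^2D.
$$

The Chernoff and Markov inequalities now give

$$
Q(\mathcal T^c)\le e^{-\sqrt{\log n}/4}+e^{-\ell/5}\,\mathbb E_Q\alpha^2.
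$$

By the Cauchy–Schwarz inequality, $\mathbb E_Q[|\alpha|^j\mathbb 1_{\mathcal T^c}]$ is negligible for $j\le2$. This quantity bounds the bias of a restricted moment. It also bounds the $L^1$ distance between a restricted moment and its unrestricted version. By Markov's inequality, it remains only to control the fluctuations of the restricted moments.

Put $\varphi=L\alpha^j\mathbb 1_{\mathcal T}$. Then
$$
|\varphi|\le ne^{-4\ell/5},\qquad\int\varphi^2d\mu\le ne^{-3\ell/5}.
$$
By (1), each restricted moment is an average of martingale differences plus an average of $(P\varphi)(X_i)$ or $(Pf\varphi)(X_i)$. By (H2), its variance is at most $2(1+C_0)e^{-3\ell/5}$. A deviation larger than $e^{-\ell/10}$ thus has probability $O(e^{-2\ell/5})$.

For independent triples, Bernstein's inequality bounds this probability by $2\exp(-e^{2\ell/5}/4)$. Summing over the five moments finishes the proof. $\square$

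**Proof of Lemma 5.** All expectations are under $Q$, so $Z=x+m+\xi$. Put

$$
\eta=m+\frac\xi2,\qquad
S=\sum_{k\le K}\Big\{\frac{m_k\xi_k}{\sigma_k^2}+\frac12\Big(\frac{\xi_k^2}{\sigma_k^2}-1\Big)\Big\},\qquad
V=\mathbb ES^2=\frac K2+\sum_{k\le K}\frac{m_k^2}{\sigma_k^2}.
$$

Expanding (3) gives $\alpha(Z,x)=S+V$. Since $m_k^2/\sigma_k^2\le x_k^2/\lambda_k$, condition (H4) gives $V\asymp K$. Hypercontractivity gives $\mathbb ES^4\le81V^2$, so $\mathbb E\alpha^4$ is polylogarithmic.

For bounded Lipschitz $\varphi$, Gaussian integration by parts and the Poincaré inequality give

$$
\mathbb E[S\varphi(Z)]=\mathbb E\langle\nabla\varphi(Z),\Pi\eta\rangle,\qquad
\operatorname{Var}\varphi(Z)\le\delta^2\operatorname{Lip}(\varphi)^2,\qquad\delta=\theta^{-1/2}.\tag{13}
$$

The first identity involves only $K$ partial derivatives, which exist almost surely. By Lemma 1, $\delta=o(h_n)$ and $\mathbb E\|\eta\|^2=O(h_n^2)$.

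We first remove the effect of the missing responses. Since $\mathbb EP(Z)\to P(x)>0$, the function $\widetilde P=P/\mathbb EP(Z)$ is uniformly bounded and Lipschitz. Let tildes denote moments under $\widetilde P\,dQ$. Then (8) becomes

$$
\beta^\circ=\widetilde{\mathbb E}f-\frac{V+\widetilde{\mathbb E}S}{\widetilde{\operatorname{Var}}\,S}\,\widetilde{\operatorname{Cov}}(f,S).
$$

By (13) and the Cauchy–Schwarz inequality,

$$
\widetilde{\mathbb E}f=\mathbb Ef+O(\delta^2),\qquad
\widetilde{\mathbb E}S=O(h_n),\qquad
\widetilde{\mathbb E}S^2=V(1+O(\delta)).
$$

The fraction above is therefore $1+o(h_n)$. Also $a_0a_2-a_1^2=(\mathbb EP)^2\,\widetilde{\operatorname{Var}}\,S\to\infty$.

Apply (13) to $\varphi=\widetilde P\,(f-\widetilde{\mathbb E}f)$. Both $\widetilde P-1$ and $f-\widetilde{\mathbb E}f$ are $O(\delta)$ in $L^2(Q)$, so

$$
\widetilde{\operatorname{Cov}}(f,S)=\mathbb E\langle\nabla f(Z),\Pi\eta\rangle+O(\delta h_n)=O(h_n).
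$$

Summation over dyadic blocks, using (H1) and (H4), gives

$$
\mathbb E\|(I-\Pi)\eta\|^2\le\sum_{k>K}(x_k^2+\lambda_k)=O(K^{1-p})=O(h_n^6).
$$

Combining these estimates, we obtain

$$
\beta^\circ=\mathbb E\big[f(Z)-\langle\nabla f(Z),\eta\rangle\big]+o(h_n^2).
$$

It remains to compare two Taylor expansions at the point $Z'=Z-\eta=x+\xi/2$:

$$
|f(Z')-f(Z)+\langle\nabla f(Z),\eta\rangle|\le\frac M2\|\eta\|^2,\qquad
|f(Z')-f(x)-\tfrac12\langle\nabla f(x),\xi\rangle|\le\frac M8\|\xi\|^2.
$$

Since $\mathbb E\xi=0$, taking expectations yields

$$
|\beta^\circ-f(x)|\le\frac M2\Big(\|m\|^2+\frac v4\Big)+\frac M8v+o(h_n^2)=\frac M4\big(v+2\|m\|^2\big)+o(h_n^2).\qquad\square
$$

**Proof of Lemma 6.** Applying (H2) to products of coordinates gives $\mathbb E\|\widehat\Lambda-\Lambda\|_{HS}^2=O(1/n)$. Together with the Gaussian tail bound for $\|X_i\|$, this shows that

$$
\|\widehat\Lambda-\Lambda\|_{HS}\le n^{-1/4},\qquad\max_{i\le n}\|X_i\|\le\log n
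$$

with probability $1-O(n^{-1/2})$. We work on this event. Call an error *small* if it is at most a polylogarithmic multiple of $n^{-1/4}$.

Let $\theta\le\theta_+=\lceil(\log n)^{p+1}\rceil$. The derivative of $\log(1+\tau)-\tau/(1+\tau)$ lies in $[0,\tau]$. The Hoffman–Wielandt and Cauchy–Schwarz inequalities therefore show that $\widehat D_0(\theta)-D_0(\theta)$ is small.

The remaining part of $D_x(\theta)$ is $2\theta^2\langle\Lambda(I+2\theta\Lambda)^{-2}x,x\rangle$. Its error, and the error in $m$, are small by the resolvent identity. Since $D_x(\theta_+)/\log n\to\infty$, we have $\widehat\theta<\theta_+$. It follows that $\widehat\theta$ satisfies the first two inequalities defining $\mathcal I_n$.

By (H1) and telescoping, some gap $\lambda_K-\lambda_{K+1}$ in the search range is at least a constant times $(\log n)^{-3(p+1)}$. By Weyl's inequality, the true and empirical gaps at $\widehat K$ satisfy a lower bound of the same order.

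We may thus choose a contour of bounded length that encloses exactly the first $\widehat K$ eigenvalues of each operator, with zero outside it. It can be kept at inverse polylogarithmic distance from both spectra. The Riesz formula and the resolvent identity then show that the error in $\Omega=(\theta+\Lambda^{-1})\Pi$ is small in operator norm.

Finally,

$$
x^\star=x-m,\qquad\alpha(z,x)=\tfrac12\langle\Omega(z-x),z-x\rangle+\tfrac12\langle\Omega m,m\rangle.
$$

The quantities $\theta$, $\|\Omega\|$ and $\max_i\|X_i\|$ are polylogarithmic. Hence the errors in $\theta\|X_i-x^\star\|^2$ and in $\alpha(X_i,x)$ are small, and in particular are $O(n^{-1/5})$. $\square$
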